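# FITTED GEODESICS ALMOST SURELY OMIT THE INTRINSIC MEAN OF FIVE OR MORE POINTS ON COMPLETE NONFLAT ANALYTIC MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huckemann and Ziezold found thin isosceles triangles on the two-sphere whose first principal component geodesic misses the intrinsic mean. We prove that this behaviour is the rule on every complete, connected, nonflat real-analytic Riemannian manifold. For almost every sample of $N\ge5$ points, no first principal component geodesic on which the data have nearest points contains an intrinsic mean. No concentration of the data and no sign of the curvature are assumed. The result extends to local minimizers of both least squares problems, and in that form it characterizes nonflatness. On spheres and on nonflat analytic Hadamard manifolds the intrinsic mean is almost surely omitted for all $N\ge3$, which is best possible. For three points on a sphere we determine all exceptions.

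*Keywords:* Geodesic principal component analysis; intrinsic mean; curvature; Jacobi field; shape space

2020 Mathematics Subject Classification: Primary 60D05; Secondary 62R30, 53C22

## 1. Introduction

The line that best fits a Euclidean sample passes through the mean of the sample. Principal geodesic analysis [5] carries this property over to manifolds by imposing it as a constraint. Huckemann and Ziezold [8] dropped the constraint and showed that the property can then fail. Their Theorem 4.1 concerns the points $(\cos\alpha,\pm\sin\alpha,0)$ and $(\cos\delta,0,\sin\delta)$ on the unit sphere, with $0<\alpha<\pi/2$. For small $\delta>0$ it states that the first principal component geodesic is unique and omits the intrinsic mean, and it gives expansions of both in $\delta$.

In this paper we ask on which manifolds, and for how many samples, the mean is omitted. For five or more points on a complete connected analytic manifold, Theorem 4.1 gives a dichotomy. Either the manifold is flat, or for almost every sample no geodesic that locally minimizes the squared residuals passes through an intrinsic mean. The threshold of five points does not depend on the dimension, and the data may be spread over the whole manifold.

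The main difficulty is that means and principal components can jump or bifurcate as the data move, so an expansion for concentrated data does not decide the question. We work instead with the first-order conditions, recorded in Section 2. In the third section we prove a criterion for the curvature to vanish, in terms of linear relations between normal and Fermi coordinates. In the fourth section we show that a set of exceptional samples of positive measure produces such relations.

Three points suffice on nonflat analytic Hadamard manifolds and, by the fifth section, on spheres. There we also settle every spherical triple that is not on a great circle: a first principal component geodesic contains the mean only if it is an axis of symmetry of the triple. We end with planar shape spaces. On other manifolds we leave the cases $N=3$ and $N=4$ open, and we do not address uniqueness of principal components.

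The closest earlier result known to us is the theorem of [8] just described. The method of [8] was carried out numerically for planar shape spaces in [6] and extended to quotient spaces in [7]; see [12] for a comparison with other approaches. An omitted barycentre was observed numerically for Gaussian distributions in [15]. In [13] the cost function on space forms is changed so that the optimal subspaces become nested. A statement of the same almost-everywhere type as ours is the theorem of Arnaudon and Miclo [2] that almost every sample has a unique intrinsic mean.

## 2. Means and fitted geodesics

Throughout, $M$ is a complete, connected, real-analytic Riemannian manifold of dimension $m\ge2$, with distance $d$ and unit tangent bundle $SM$. Geodesics $\gamma$ have unit speed and are defined on $\mathbb R$. They are topologized by $\dot\gamma(0)\in SM$. Null sets in $M^N$ refer to Riemannian volume. A *Hadamard manifold* is complete, simply connected and of nonpositive sectional curvature.

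### 2.1. The exceptional samples

For a sample $x=(x_1,\dots,x_N)\in M^N$ put

$$G(p):=\sum_{i=1}^N d(x_i,p)^2,\qquad F(\gamma,t_1,\dots,t_N):=\sum_{i=1}^N d(x_i,\gamma(t_i))^2 .$$

A minimizer of $G$ is an *intrinsic mean*, and a local minimizer is a *local mean*. As in [8], a *first principal component geodesic* minimizes $\sum_i\inf_t d(x_i,\gamma(t))^2$. We call $\gamma$ *fitted* if $(\gamma,t_1,\dots,t_N)$ is a local minimizer of $F$ for some $t_1,\dots,t_N$.

A first principal component geodesic on which every $x_i$ has a nearest point is fitted. Nearest points always exist on spheres, projective spaces and Hadamard manifolds, since geodesics there have closed images. We study the set

$$E_N:=\{x\in M^N:\ \text{some fitted geodesic of } x \text{ contains some local mean of } x\}.$$

### 2.2. First-order conditions

Let $(p,v)\in SM$ and $\gamma(t)=\exp_p(tv)$. Identify the normal spaces of $\gamma$ with $v^\perp$ by parallel transport, and define the Fermi map

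$$Y(t,n):=\exp_{\gamma(t)}n,\qquad (t,n)\in\mathbb R\times v^\perp .$$

It is analytic and nonsingular along $n=0$, hence nonsingular on a dense open set.

Let $\mathcal J$ be the $(2m-2)$-dimensional space of normal Jacobi fields along $\gamma$. Define $z(t,n)\in\mathcal J^*$ by

$$z(t,n)(J):=\langle J(t),n\rangle .$$

We call two times *conjugate* if some nonzero $J\in\mathcal J$ vanishes at both. This includes equal times.

Let $R$ be the curvature operator $R(\cdot,v)v$ on $v^\perp$, and let $A(t)$ be the matrix Jacobi field with $A(0)=0$ and $A'(0)=I$. For $w\perp v$, the differential of $\exp_p$ at $tv$ sends $w$ to $A(t)w/t$. Moreover,

$$A(t)=tI-\tfrac16t^3R+O(t^4),\qquad J(t)=J(0)+tJ'(0)-\tfrac12t^2RJ(0)+O(t^3).\tag{2.1}$$

**Lemma 2.1.** *Let $p$ be a local mean and $(\gamma,t_1,\dots,t_N)$ a local minimizer of $F$. Let $u_i$ and $n_i$ be any shortest vectors with $x_i=\exp_pu_i=\exp_{\gamma(t_i)}n_i$. Then $n_i\perp\dot\gamma(t_i)$ and*

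$$\sum_i u_i=0,\qquad \sum_i z(t_i,n_i)=0.\tag{2.2}$$

*Proof.* Let $q(\varepsilon)$ be a smooth curve and $w$ a shortest vector from $q(0)$ to $x_i$. The first variation of energy gives

$$d(q(\varepsilon),x_i)^2\le |w|^2-2\varepsilon\langle \dot q(0),w\rangle+O(\varepsilon^2).$$

This holds for both signs of $\varepsilon$, so at a local minimizer the linear terms sum to zero. Now vary $t_i$, $p$ and $\gamma$ in turn. ∎

## 3. Branches of the logarithm in Fermi coordinates

Fix $(p,v)\in SM$. We use two classical facts. First, the Gauss lemma implies

$$|\langle u,w\rangle|\le |u|\,|\mathrm d_u\exp_p(w)|,\qquad u,w\in T_pM.\tag{3.1}$$

Second, $\exp_p$ is not injective on any neighbourhood of a point at which it is singular. This is the Morse–Littauer theorem [11], [16].

A *branch* is an analytic map $u\colon O\to T_pM$ with $\exp_p\circ\,u=Y$, where $O\subset\mathbb R\times v^\perp$ is nonempty, open and connected. Its values need not be shortest vectors. Wherever $Y$ is nonsingular, both $\mathrm du$ and $\mathrm d_u\exp_p$ are invertible. To a branch we associate

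$$\Phi:=(u,z)\colon O\to T_pM\times\mathcal J^*\cong\mathbb R^{3m-2}.$$

For branches $u_i$ on $O_i$ we write $\Phi_i=(u_i,z_i)$, and $V_i$ denotes the image of $\mathrm d\Phi_i$ at the point under consideration.

**Lemma 3.1.** *Let $u_1,u_2$ be branches such that $t_1$ and $t_2$ are never conjugate on $O_1\times O_2$. Then $\dim(V_1+V_2)\ge2m-2$ everywhere, and $\dim(V_1+V_2)\ge 2m-1$ on a dense open subset of $O_1\times O_2$.*

*Proof.* For fixed times, $(n_1,n_2)\mapsto z_1+z_2$ is a linear isomorphism onto $\mathcal J^*$. This gives the first assertion and shows that $(t_1,t_2,z_1+z_2)$ are coordinates on $O_1\times O_2$.

If the second assertion fails, then by analyticity $\Phi_1+\Phi_2$ has constant rank $2m-2$. So locally $u_1+u_2=\Psi(z_1+z_2)$ for an analytic map $\Psi$. Differentiating in $n_1$ and then in $n_2$ yields

$$\mathrm d^2_{z_1+z_2}\Psi\big(z(t_1,w_1),z(t_2,w_2)\big)=0,\qquad w_1,w_2\in v^\perp .$$

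Keep $z_1+z_2$ fixed and let $t_1,t_2$ vary independently. As $t$ runs through an interval, the functionals $z(t,w)$ span $\mathcal J^*$. Hence $\mathrm d^2\Psi=0$.

Thus $u_1=Lz_1+c$ on an open set, with $L$ linear and $c$ constant. The analytic identity $\exp_p(Lz(t,n)+c)=Y(t,n)$ then holds for all $(t,n)$. At $n=0$ it says that $\gamma$ is constant, a contradiction. ∎

Call a branch *thin* if $\Phi(O)$ lies in an affine subspace of dimension $2m-1$. In Euclidean space $\Phi=(tv+n,\,n,\,tn)$, so every branch is thin. The following converse is the main tool of the paper.

**Proposition 3.1.** *If a thin branch exists at $(p,v)$ for every $v$ in a nonempty open set of unit vectors, then the curvature tensor vanishes at $p$.*

A thin branch satisfies $m-1$ independent equations $\langle u,w\rangle-\langle J(t),n\rangle=\text{const}$. In any such equation, $w=0$ forces $J=0$. So the vectors $w$ fill a hyperplane $W=e^\perp$, with $|e|=1$, and $J=J_w$ depends linearly on $w$.

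Define $B(t)\colon v^\perp\to W$ for all real $t$ by $\langle B(t)n,w\rangle=\langle J_w(t),n\rangle$. Then

$$u(t,n)=c+B(t)n+\lambda(t,n)\,e\tag{3.2}$$

for some $c\in W$ and an analytic function $\lambda$. By (3.1), the set

$$C:=\{u\in T_pM:\ \mathrm d_u\exp_p(e)=0\}$$

is contained in $W$. It is an analytic subset of $W$ that misses $0$, so it is nowhere dense in $W$. The next two lemmas move the relation (3.2) to the origin, keeping $c$, $B$ and $e$ fixed.

**Lemma 3.2.** *Some branch defined near a point $(t_1,0)$ has the form (3.2).*

*Proof.* Choose $(t_*,n_*)\in O$ such that $\mathrm du$ is invertible there, $\gamma(t_*)\ne\exp_pc$, and $c+b\notin C$, where $b:=B(t_*)n_*$. These conditions hold on a dense open set. Define an analytic arc $(t(\sigma),n(\sigma))$ by

$$u(t(\sigma),n(\sigma))=u(t_*,n_*)+\sigma e .$$

Then $B(t(\sigma))n(\sigma)=b$. Restrict $\sigma$ to a compact interval around $0$, so short that $\gamma$ is injective on the range of $t(\sigma)$ and $\gamma(t(\sigma))\neq\exp_pc$.

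For each $\sigma$, try to continue $\lambda$ analytically along $s\mapsto(t(\sigma),sn(\sigma))$ from $s=1$ to $s=0$. The identity

$$\exp_p\big(c+B(t)n+\lambda e\big)=Y(t,n)\tag{3.3}$$

persists under continuation, so one successful $\sigma$ proves the lemma. Suppose that for every $\sigma$ the continuation exists on some $(s_0,1]$ but does not reach $s_0=s_0(\sigma)\ge0$.

Along the path, $u(s)=c+sb+\lambda(s)e$. By (3.1), $|u(s)|$ is Lipschitz with constant $|n(\sigma)|$. Hence $\lambda(s)^2$ converges as $s\downarrow s_0$, and by continuity so does $\lambda(s)$. Let $u_0:=\lim u(s)$.

If $u_0\notin C$, the implicit function theorem solves a suitable coordinate of (3.3) uniquely and analytically for $\lambda$ near the limit point. This would continue $\lambda$ to $s_0$. Therefore

$$\lambda(s)\to0,\qquad u_0=c+s_0b\in C,\qquad Y(t(\sigma),s_0n(\sigma))=q:=\exp_pu_0 .\tag{3.4}$$

Here $s_0>0$, because $\gamma(t(\sigma))\ne\exp_pc$.

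Since $c+b\notin C$, only finitely many $s\in[0,1]$ have $c+sb\in C$. So infinitely many $\sigma$ share one value $s_0$. For this value the last equation of (3.4) holds for all $\sigma$, by analyticity. The geodesics $s\mapsto Y(t(\sigma),sn(\sigma))$, $0\le s\le s_0$, thus leave $\gamma$ orthogonally and all end at $q$. By the first variation formula $|n(\sigma)|$ is constant, so their terminal velocities $\omega(\sigma)$ lie on a sphere in $T_qM$. These velocities are pairwise distinct, because a geodesic can be retraced from its terminal velocity.

By (3.1), the analytic curve $\lambda\mapsto\exp_p(u_0+\lambda e)$ is not constant. In normal coordinates at $q$ we therefore have, as $(s,\lambda)\to(s_0,0)$,

$$\exp_p(c+sb+\lambda e)=\lambda^l(\eta+o(1))+(s-s_0)(\xi+o(1)),$$

where $l\ge1$, $\eta\ne0$ and $\xi$ do not depend on $\sigma$. For each of the infinitely many $\sigma$ above, insert $\lambda=\lambda(s)$, divide by $s-s_0$ and let $s\downarrow s_0$. This gives $\omega(\sigma)\in\xi+\mathbb R\eta$. A line meets a sphere in at most two points, so we have a contradiction. ∎

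**Lemma 3.3.** *Some branch defined near $(0,0)$ has the form (3.2).*

*Proof.* The branch of Lemma 3.2 is locally invertible at $(t_1,0)$. Its inverse $u\mapsto(t,n)$ is defined near a point of the line $\ell=\{c+\lambda e:\lambda\in\mathbb R\}$. With $P$ the orthogonal projection onto $W$, it satisfies

$$Y(t,n)=\exp_pu,\qquad c+B(t)n=Pu,\qquad n=0\ \text{ on }\ell.\tag{3.5}$$

We continue this inverse along $\ell$, which preserves (3.5). On $\ell$ we have $\gamma(t(\lambda))=\exp_p(c+\lambda e)$. So $t'(\lambda)$ is bounded on bounded intervals, and $t(\lambda)$ has a limit at any finite endpoint. Since $Y$ is nonsingular along $n=0$, the continuation passes every such endpoint and covers all of $\ell$.

Differentiating (3.5) at a point of $\ell$ gives $B(t)\,\mathrm dn=P$, so $B(t)$ is invertible there. Hence $(c+B(t)n,\,t)$ are local coordinates on $M$, in which $\exp_p$ takes the form

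$$b+\lambda e\mapsto(b,\,t(b,\lambda)),\qquad b\in W.$$

The derivative $\partial t/\partial\lambda$ vanishes only on $C$. A small ball remains connected after the removal of $C$, since $C$ is closed and nowhere dense in a hyperplane. Therefore $t$ is strictly monotone in $\lambda$ on the ball, and $\exp_p$ is injective there. By the Morse–Littauer theorem, $\exp_p$ is nonsingular along $\ell$.

Thus $t'(\lambda)$ never vanishes. By (3.1), $|t'(\lambda)|\ge|\lambda|/|c+\lambda e|$, so $t(\lambda)$ takes every real value. Inverting $u\mapsto(t,n)$ at the point of $\ell$ with $t=0$ gives the required branch. ∎

*Proof of Proposition 3.1.* For each $v$ take the branch of Lemma 3.3 and put $a:=u(0,0)$. Then $\exp_pa=p$, and $D:=\mathrm d_a\exp_p$ is invertible. Such points $a$ are isolated in $\exp_p^{-1}(p)$, so there are at most countably many. Hence one $a$ occurs for all $v$ in a set $\mathcal V$ that is not null in the unit sphere.

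For small $\eta\in T_pM$, let $\tilde u(\eta)$ be the point near $a$ with $\exp_p\tilde u(\eta)=\exp_p\eta$, and put

$$\zeta(\eta):=D(\tilde u(\eta)-a)=\eta+O(|\eta|^2).$$

This analytic map does not depend on $v$.

Let $v\in\mathcal V$. Setting $n=0$ in (3.2) shows that $\zeta(tv)\in\mathbb R\,De$. So $De$ is parallel to $v$, and $D^\top$ maps $v^\perp$ onto $W$. By (3.2), for each $w\perp v$ there is a $J\in\mathcal J$ such that, near the origin,

$$\langle\zeta(\eta),w\rangle=\langle J(t),n\rangle\quad\text{whenever }\exp_p\eta=Y(t,n).\tag{3.6}$$

Each homogeneous Taylor term of $\zeta(\eta)\wedge\eta$ vanishes on $\mathcal V$, hence identically. So $\zeta(\eta)$ is always parallel to $\eta$. Taking $t=0$ and $\eta=n$ in (3.6) gives first $J(0)=w$ and then $\zeta(\eta)=\eta$ on $v^\perp$. This holds on infinitely many hyperplanes, so $\zeta$ is the identity.

Now differentiate (3.6) at $\eta=tv$ in the direction $w$:

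$$t|w|^2=\langle J(t),A(t)w\rangle .$$

By (2.1), the coefficient of $t^3$ on the right is $-\frac23\langle Rw,w\rangle$. Thus $R(\cdot,v)v=0$ for $v\in\mathcal V$. This expression is polynomial in $v$, so it vanishes for all $v$, and all sectional curvatures at $p$ are zero. ∎

## 4. Fitted geodesics omit the mean: almost every sample

**Theorem 4.1.** *Let $M$ be a complete, connected, real-analytic Riemannian manifold of dimension $m\ge2$.*

(i) *For each $N\ge5$, the set $E_N$ is null if and only if $M$ is not flat.*

(ii) *If $M$ is a nonflat Hadamard manifold, then $E_N$ is null for every $N\ge3$.*

*Whenever $E_N$ is null, a random sample with a joint density almost surely has no intrinsic mean on any first principal component geodesic on which the data have nearest points.*

For the next three lemmas we assume that $N\ge3$ and that $E_N$ is not null.

**Lemma 4.1.** *On some nonempty open set $U\subset M^N$ there is an analytic map $x\mapsto(p,v,(u_i,t_i,n_i)_{i\le N})$ whose values satisfy the hypotheses of Lemma 2.1, with $\gamma(t)=\exp_p(tv)$.*

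*Proof.* We use the following facts from [3] and [14]. Subanalytic sets are closed under finite Boolean operations and under projections of relatively compact sets. Each of them is a countable union of analytic submanifolds.

The distance $d(q,q')=\min\{|u|:\exp_qu=q'\}$ is subanalytic. Local minimality is expressed in charts by quantifiers over bounded sets. So the set of all tuples satisfying the stated hypotheses is subanalytic, and it maps analytically onto $E_N$. By Sard's theorem this map has rank $mN$ at some point of one of the submanifolds. There it has a local analytic section. ∎

Let $\Theta$ be the manifold of tuples $\theta=(\gamma,t_1,\dots,t_N)$ modulo shifts of the time parameter. It has dimension $2m-2+N$. Put $q_i=\gamma(t_i)$ and $v_i=\dot\gamma(t_i)$. A tangent vector $\xi$ to $\Theta$ corresponds to a field $J_\xi\in\mathcal J$ and numbers $a_i(\xi)$ with

$$\mathrm dq_i(\xi)=J_\xi(t_i)+a_i(\xi)v_i,\qquad \nabla_\xi v_i=J'_\xi(t_i).$$

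Define

$$L_\theta:=\{(J(t_1),\dots,J(t_N)):J\in\mathcal J\}\subset\bigoplus_i v_i^\perp .$$

The second equation of (2.2) says that $(n_1,\dots,n_N)\perp L_\theta$. Call $\theta$ *regular* if $\dim L_\theta=2m-2$. This is an open condition.

**Lemma 4.2.** *The point $\theta(x)$ is regular for some $x\in U$.*

*Proof.* Suppose not. After shrinking $U$, the map $x\mapsto\theta(x)$ is a submersion onto a submanifold $\Gamma\subset\Theta$. We may assume that $h:=\dim L_\theta$ is constant on $\Gamma$, that

$$\mathcal D:=\{\xi\in T\Gamma:\ a_1(\xi)=0\text{ and }J_\xi(t_i)=0\text{ for all }i\}$$

is a subbundle of some rank $\kappa$, and that $\theta\mapsto(q_1,v_1)$ has constant rank on $\Gamma$.

Every $t_i$ is conjugate to $t_1$, and conjugate times are discrete. So the last map has countable fibres and is an immersion. Consequently $\xi\mapsto J_\xi$ is injective on each fibre of $\mathcal D$.

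Each fibre of $x\mapsto\theta(x)$ is immersed in $L_\theta^\perp$ by $x\mapsto(n_i)$. Hence $mN-\dim\Gamma\le N(m-1)-h$. Together with the definition of $\mathcal D$, this gives

$$N+h\le\dim\Gamma\le h+1+\kappa .\tag{4.1}$$

In particular, $\kappa\ge2$. Since the Wronskian of two Jacobi fields is constant,

$$\langle J(t_i),J_\xi'(t_i)\rangle\ \text{ is independent of } i\qquad(J\in\mathcal J,\ \xi\in\mathcal D).\tag{4.2}$$

Let $\xi,\eta$ be pointwise independent local sections of $\mathcal D$. The normal part of the identity $\mathrm dq_i([\xi,\eta])=\nabla_\xi\,\mathrm dq_i(\eta)-\nabla_\eta\,\mathrm dq_i(\xi)$ reads

$$J_{[\xi,\eta]}(t_i)=a_i(\eta)J'_\xi(t_i)-a_i(\xi)J'_\eta(t_i).$$

This vanishes for $i=1$. By (4.2), the left side is then orthogonal to $J_\xi'(t_i)$ and $J'_\eta(t_i)$ for every $i$. These two vectors are independent, so $a_i(\xi)=a_i(\eta)=0$.

Thus the flow of any section $\xi$ of $\mathcal D$ fixes all the points $q_i$. For a fixed $x\in U$, the function $F$ is constant on the flow line through $\theta(x)$. So the nearby points of that line are also local minimizers. By Lemma 2.1, $n_i\perp v_i$ along the line, and differentiation gives $n_i\perp J'_\xi(t_i)$.

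Therefore $(n_i)$ is also orthogonal to

$$K:=\bigoplus_i\{J'_\xi(t_i):\xi\in\mathcal D_\theta\},\qquad \dim K=N\kappa.$$

By (4.2), an element of $K\cap L_\theta$ is determined by its first component, so $\dim(K\cap L_\theta)\le\kappa$. The lower bound in (4.1) improves to $\dim\Gamma\ge N+h+(N-1)\kappa$. This contradicts the upper bound. ∎

**Lemma 4.3.** *After shrinking $U$, the map $x\mapsto(p,v)$ has constant rank $k\le2m-1$, and the following holds at every $x^0\in U$. There are branches $u_i$ at $(p,v)(x^0)$ whose domains $O_i$ have pairwise nonconjugate times and are mapped diffeomorphically by $Y$ onto neighbourhoods of the $x_i^0$. In these coordinates, the fibre $Q$ of $x\mapsto(p,v)$ through $x^0$ satisfies*

$$T_xQ=\ker\mathrm d(\Phi_1+\dots+\Phi_N),\qquad \dim(V_1+\dots+V_N)=k\qquad(x\in Q).\tag{4.3}$$

*Proof.* Consider the vector bundles

$$\mathcal A:=\Big\{(p,u_1,\dots,u_N):\sum_iu_i=0\Big\},\qquad \mathcal B:=\{(\theta,n_1,\dots,n_N):\theta\text{ regular},\ (n_i)\perp L_\theta\}.$$

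Both have dimension $mN$, and both map to $M^N$ by exponentiation. By Lemmas 4.1 and 4.2 these maps have analytic right inverses on a smaller $U$. The right inverses are immersions between manifolds of equal dimension, so they are diffeomorphisms onto open sets.

On a dense open subset of $\mathcal A$, the map $\exp_p$ is nonsingular at every $u_i$. On a dense open subset of $\mathcal B$, the times are pairwise nonconjugate and $Y$ is nonsingular at every $(t_i,n_i)$. Indeed, conjugate times are discrete, and the relevant determinants are analytic on each fibre and nonzero at its origin. Shrink $U$ so that these conditions hold and $x\mapsto(p,v)$ has constant rank. Local inversion of $\exp_p$ gives the branches.

By (2.2), $\sum\Phi_i=0$ on $Q$, so $T_xQ$ lies in the kernel. Conversely, let $\delta x$ lie in the kernel. Since $\sum\mathrm du_i(\delta x_i)=0$, it is the image of a tangent vector to $\mathcal A$ that does not move $p$. Since $\sum\mathrm dz_i(\delta x_i)=0$, it is the image of a tangent vector to $\mathcal B$ whose normal Jacobi field is zero. Both lifts are unique, so they are the derivatives of the right inverses. Hence $\delta x$ moves neither $p$ nor $v$. This proves the first equation of (4.3), and the second follows by taking codimensions. ∎

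We can now prove the theorem. The count of tangent spaces below is in the spirit of Terracini's lemma on joins of varieties.

*Proof of Theorem 4.1.* (i) If $M$ is flat, consider the samples in a sufficiently small Euclidean ball. The centroid is a local mean, and the classical first principal line is fitted and contains it. So $E_N$ has interior points.

Conversely, let $N\ge5$ and suppose that $E_N$ is not null. Take $x^0\in U$ and $Q$ as in Lemma 4.3, and write $V=\sum V_i$. By (4.3), *if the $V_i$ with $i\in I$ span $V$ at a point of $Q$, then the projection of $Q$ to $\prod_{i\notin I}O_i$ is a submersion at that point.*

Any two of the $V_i$ span at least $2m-2$ dimensions, and $\dim V\le 2m-1$. So three of them span $V$ at $x^0$, say $V_1,V_2,V_3$. The projection of $Q$ to $O_4\times O_5$ therefore has interior points. By Lemma 3.1, $\dim(V_4+V_5)\ge2m-1$ at some point of $Q$. Hence $k=2m-1$, and $V_4+V_5=V$ at that point.

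It follows that the projection of $Q$ to $O_1\times O_2\times O_3$ contains a product $O_1'\times O_2'\times O_3'$ of nonempty connected open sets. On this product, $\dim(V_1+V_2+V_3)\le2m-1$. Using Lemma 3.1 again, fix a point of $O_1'\times O_2'$ at which $\dim(V_1+V_2)=2m-1$. Then $\mathrm d\Phi_3$ takes its values in this one subspace on all of $O_3'$. So $u_3|_{O_3'}$ is thin.

Thus there is a thin branch at $(p,v)(x^0)$ for every $x^0\in U$. Since $k=2m-1$, these points fill an open subset of $SM$. By Proposition 3.1 the curvature vanishes on an open subset of $M$, and by analyticity $M$ is flat.

(ii) On a Hadamard manifold, $G$ has positive definite Hessian and a unique critical point [9]. So the mean is an analytic function of the sample. The map $Y$ is a diffeomorphism, so the squared distance from the mean to $\gamma$ is an analytic function on $\mathcal B$. A point $\theta$ is regular unless all the $t_i$ are equal, so $\mathcal B$ is connected for $N\ge3$.

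If $E_N$ is not null, the proof of Lemma 4.3 shows that this function vanishes on an open subset of $\mathcal B$. It then vanishes identically.

Take any $(p,v)$, the times $(\alpha,-\alpha,0,\dots,0)$ with $\alpha>0$, and any $(n_i)\perp L_\theta$. The mean $p(s)$ of the points $Y(t_i,sn_i)$ stays on $\gamma$, and $p(0)=p$. Differentiate $\sum u_i=0$ at $s=0$. The motion of $p(s)$ contributes only a multiple of $v$, so

$$\sum_i t_iA(t_i)^{-1}n_i=0,$$

where $tA(t)^{-1}$ is read as $I$ at $t=0$. Hence for each $w\perp v$ the tuple $(t_iA(t_i)^{-\top}w)_i$ belongs to $L_\theta$. By (2.1) there is thus a Jacobi field, depending on $\alpha$, with

$$J(0)=w,\qquad J(\pm\alpha)=w+\tfrac16\alpha^2Rw+O(\alpha^3).$$

In particular, $J'(0)$ stays bounded as $\alpha\to0$. So (2.1) also gives $J(\alpha)+J(-\alpha)=2w-\alpha^2Rw+O(\alpha^3)$. Comparing the two expansions yields $Rw=0$, so $M$ is flat. ∎

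**Remark 4.1.** Some restriction on $N$ is necessary, since a shortest geodesic between two points contains an intrinsic mean of them. Analyticity cannot be weakened to smoothness, since a smooth nonflat manifold may contain a Euclidean ball.

The proviso on nearest points is also needed. On a compact hyperbolic surface, a dense geodesic through the mean has distance zero from all data. Fitted geodesics, on the other hand, exist for an open set of samples on every $M$, because $\theta\mapsto(q_1,\dots,q_N)$ is an immersion at regular points.

## 5. Three and four points on spheres

Let $M=S^m\subset\mathbb R^{m+1}$ with $m\ge2$. Parallel normal vectors along a great circle are constant in $\mathbb R^{m+1}$, and we may write

$$z(t,n)=n\otimes\epsilon(t),\qquad \epsilon(t):=(\cos t,\sin t).$$

Every fitted geodesic has $|n_i|<\pi/2$. Indeed, minimality in $t_i$ gives $|n_i|\le\pi/2$. In the case of equality, $t_i$ could be moved without changing $F$ or $n_i$, which contradicts (2.2).

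On $S^2$, take $\gamma$ as the equator and $p$ at longitude $0$. Consider the point of longitude $t\in(-\pi,\pi)$ and latitude $y\in(0,\pi/2)$. The shortest vector from $p$ to this point has northward component

$$\psi(ye^{\mathrm it}):=\frac{r}{\sin r}\sin y,\qquad \cos r=\cos y\cos t .$$

The function $\psi$ is even in $t$. Since $r/\sin r$ is strictly increasing and $r\ge y$, we have $\psi\ge y$. Also $\psi_t>0$ for $0<t<\pi$.

### 5.1. All triples

**Theorem 5.1.** *Let $x_1,x_2,x_3\in S^m$ not lie on a great circle, and let $\gamma$ be a fitted geodesic, for example a first principal component geodesic. Then $\gamma$ and the unique intrinsic mean $\bar p$ lie in the two-sphere spanned by the data. In that sphere, exactly one of the following holds.*

(i) *Reflection in $\gamma$ fixes one data point and interchanges the other two, and $\bar p$ lies on $\gamma$.*

(ii) *One of the open hemispheres bounded by $\gamma$ contains at least two data points, and it contains $\bar p$.*

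The proof rests on a subadditivity property of $\psi$.

**Lemma 5.1.** *Let $w_j=y_je^{\mathrm it_j}$ with $0<y_j<\pi/2$, $j=1,2,3$. Suppose that $w_3=w_1+w_2$, that $t_1<t_3<t_2<t_1+\pi$, and that $t_1\le0\le t_2$. Then $\psi(w_3)<\psi(w_1)+\psi(w_2)$.*

*Proof.* With $\beta:=\sin^2y/\sin^2r\in[0,1]$, differentiation gives

$$\psi_y=\beta\cos t+(1-\beta\cos^2t)\frac{r\cos y}{\sin r}.$$

Therefore

$$\psi_y\ge-1,\qquad \psi_y\cos t=\beta\cos^2t+(1-\beta\cos^2t)\,r\cot r\le1 .$$

Treating the two signs of $\psi_y$ separately, we obtain $\psi_y\cos\varphi\le1$ whenever $0\le t\le\varphi\le\pi$.

By symmetry we may assume that $t_3\ge0$. On the segment $ye^{\mathrm it}=w_2+se^{\mathrm it_1}$, $0\le s<y_1$, we have $0<y<\pi/2$ and $0<t\le\varphi:=t-t_1<\pi$. Hence

$$\frac{\mathrm d\psi}{\mathrm ds}=\psi_y\cos\varphi-\frac{\psi_t}{y}\sin\varphi<1 .$$

Integration gives $\psi(w_3)<\psi(w_2)+y_1\le\psi(w_2)+\psi(w_1)$. ∎

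*Proof of Theorem 5.1.* The data are linearly independent, so their closed spherical triangle $\Delta$ lies in a ball of radius less than $\pi/2$. For data in such a ball, the intrinsic mean is unique and is the only critical point of $G$ in the ball [1, Theorem 2.1]. At each point of $\Delta$, the vector $-\frac12\operatorname{grad}G=\sum u_i$ points into $\Delta$. So a minimizer of $G$ on $\Delta$ is critical, and $\bar p\in\Delta$.

Suppose that all $t_i$ were congruent modulo $\pi$. Then $\gamma$ could be turned about $\gamma(t_1)$ without changing $F$. By Lemma 2.1 each $n_i$ would be orthogonal to an open set of directions, hence zero, which is excluded. So the $\epsilon(t_i)$ span $\mathbb R^2$, and (2.2) gives

$$n_i=y_i\nu,\qquad \sum_iy_ie^{\mathrm it_i}=0\tag{5.1}$$

for a unit vector $\nu$. Thus $\gamma$ is the equator of the two-sphere spanned by the data, and $x_i$ has longitude $t_i$ and latitude $y_i$.

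The $y_i$ are not all zero. If at most one is positive and at most one is negative, then (5.1) makes two of the points mirror images and puts the third on $\gamma$. The unique mean is fixed by the reflection, so (i) holds.

Otherwise we may assume that $y_1,y_2>0$. We claim that $\sum u_i$ has a positive northward component at every $p\in\Delta\cap\gamma$. This is clear if $y_3\ge0$.

If $y_3<0$, put $w_j=|y_j|e^{\mathrm it_j}$, so that $w_3=w_1+w_2$. The data do not lie on a great circle through the poles, so $w_1$ and $w_2$ are linearly independent over $\mathbb R$. After interchanging $x_1$ and $x_2$ if necessary, we may take $t_1<t_3<t_2<t_1+\pi$. The triangle $\Delta$ lies in the lune between $t_1$ and $t_2$. Measuring longitude from $p$, we thus have $t_1\le0\le t_2$. The northward component equals $\psi(w_1)+\psi(w_2)-\psi(w_3)$, which is positive by Lemma 5.1.

Now minimize $G$ on the part of $\Delta$ with $y\ge0$. By the claim, a minimizer cannot lie on the equator. It is therefore a critical point with $y>0$, and so it equals $\bar p$. This is (ii). ∎

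### 5.2. Almost all samples

**Theorem 5.2.** *Let $m\ge2$ and $N\ge3$. For almost every sample of $N$ points on $S^m$, no first principal component geodesic contains an intrinsic mean.*

*Proof.* For $N\ge5$ use Theorem 4.1. For $N=3$ use Theorem 5.1, since isosceles triples and triples on a great circle form a null set.

Let $N=4$ and suppose that $E_4$ is not null. Apply Lemma 4.3 at a sample with all $n_i\ne0$, which is a dense condition in $\mathcal B$. Write $\epsilon_i=\epsilon(t_i)$. Each $\mathrm dz_i$ is injective, with image $n_i\otimes\mathbb R^2+v^\perp\otimes\epsilon_i$.

Let $\delta x$ be the infinitesimal rotation along $\gamma$, given by $\delta t_i=1$ and $\delta n_i=0$. Its lift to $\mathcal A$ is the same rotation, which moves $p$. Hence $\delta x\notin TQ$.

Choose linear forms $f_j$ on $\mathbb R^2$ with $\epsilon'(t)=\sum_jf_j(\epsilon(t))\,\epsilon_j$ for all $t$. For $i\ne j$, let $\delta^{ij}$ be the tangent vector that moves only $x_i$ and $x_j$ and satisfies

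$$\mathrm dz_i(\delta^{ij})=f_j(\epsilon_i)\,n_i\otimes\epsilon_j=-\mathrm dz_j(\delta^{ij}).$$

By (2.2), $\sum_jf_i(\epsilon_j)n_j=0$. So the sum of all the $\delta^{ij}$ changes each $z_i$ by $n_i\otimes\epsilon'(t_i)$, and it therefore equals $\delta x$.

By (4.3), some $\delta^{ij}$ changes $u_i+u_j$ to first order, although it does not change $z_i+z_j$. For this pair, $\dim(V_i+V_j)\ge2m-1$, so $V_i+V_j=V$. As in the proof of Theorem 4.1, the projection of $Q$ to the other two factors has interior points. The images of $\mathrm d\Phi$ at these two points intersect nontrivially, because their sum has dimension at most $2m-1$.

The branches used here consist of shortest vectors and have $|n|<\pi/2$. So all the $\Phi_i$ are restrictions of one analytic map $\Phi$ on the connected set

$$\{q\in S^m:\ q\ne-p,\ d(q,\gamma)<\pi/2\}.$$

By analyticity, the images of $\mathrm d\Phi$ at any two points of this set intersect nontrivially.

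At $p$ the image consists of the vectors $(av+w,\ w\otimes\epsilon(0))$ with $a\in\mathbb R$ and $w\perp v$. At $Y(\pi/2,n)$ with $0<|n|<\pi/2$ we have

$$\mathrm dz=\delta n\otimes\epsilon(\pi/2)-\delta t\;n\otimes\epsilon(0).$$

A common vector must therefore have $\delta n=0$ and $w=-\delta t\,n$. The normal part of $\mathrm du$ gives $w=\delta t\,\psi_t\,n/|n|$. Since $\psi_t>0$, this forces $\delta t=0$. The intersection is trivial, a contradiction. ∎

## 6. Planar shape spaces

Kendall's space $\Sigma_2^k$ of planar shapes with $k\ge3$ landmarks is the complex projective space $\mathbb CP^{k-2}$ with the Fubini–Study metric, and $\Sigma_2^3$ is a round two-sphere [10]. These spaces are compact, analytic and nonflat, and their geodesics are closed with a common length.

**Corollary 6.1.** *Let $N$ random shapes in $\Sigma_2^k$ have a joint density, where either $k=3$ and $N\ge3$, or $k\ge4$ and $N\ge5$. Then almost surely no first principal component geodesic contains an intrinsic mean.*

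*Proof.* Apply Theorem 5.2 in the first case and Theorem 4.1 in the second. ∎

Two of the means introduced in [8] lie on the first principal component geodesic: the principal component geodesic mean and the intrinsic mean on that geodesic. Under the hypotheses of the corollary, both almost surely differ from the intrinsic mean. Likewise, requiring the geodesic to pass through the intrinsic mean almost surely increases the residual sum of squares.

Finally, consider the isosceles family of [8] with arbitrary $0<\alpha<\pi/2$ and $0<\delta\le\pi/2$. By Theorem 5.1, every first principal component geodesic other than an axis of symmetry omits the mean. If such a geodesic separates the apex from the base, the mean lies strictly on the side of the base. For small $\delta$ this is the inequality $\mu(\delta)<\nu(\delta)$ of [8, (4.4)].
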